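# An ergodic-splitting method for pseudo-monotone equilibrium problems with nonconvex components

Claude

*Autonomous unpublished manuscript*

**Abstract** We study equilibrium problems in $\mathbb R^m$ whose bifunction is a finite sum of components, each accessible only through its own auxiliary problem. Splitting methods usually require every component to be convex in its second argument. We show that only the sum has to be. We propose a randomized method which, at each iteration, solves one auxiliary problem per component to global optimality and computes one projection. Suppose that a solution exists, that the sum is pseudo-monotone, upper semicontinuous in the first argument and convex in the second, and that the components are Borel and uniformly Hölder continuous in the second argument. Then the iterates and their ergodic means converge almost surely to the solution nearest to the starting point. This holds for all non-summable step sizes $\lambda_n\le 1/8$ with $\sum\lambda_n^q<\infty$ for some finite $q$. Concavity in the first argument is not assumed, and the Hölder exponent need not be known.

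**Keywords** Equilibrium problem · splitting method · ergodic method · nonconvex components · Moreau envelope

**Mathematics Subject Classification** 65K10 · 65K15 · 90C26 · 90C33

## 1 Introduction

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. We write $S$ for the solution set of the equilibrium problem

$$\text{find } x\in C \text{ such that } f(x,y)\ge 0\quad\forall y\in C. \tag{EP}$$

The bifunction is given as a sum $f=f_1+\dots+f_N$, and we call $f_1,\dots,f_N$ its components.

The choice $f(x,y)=\varphi(y)-\varphi(x)$ gives the minimization of $\varphi$ on $C$, and $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality. Saddle point and Nash equilibrium problems also have the form (EP) [6].

Extragradient methods [22] and ergodic methods [4] repeatedly minimize a regularization of $f(x,\cdot)$. A splitting method works instead with the auxiliary problems of the components,

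$$\min\Big\{t f_i(v,y)+\tfrac12\|y-p\|^2 : y\in C\Big\}. \tag{AuP}$$

We call $v$ the base point and $p$ the centre. For $N=2$, Hai [12] proposed the scheme

$$
\begin{cases}
y^n=\operatorname{argmin}\{\lambda_nf_1(x^n,y)+\frac12\|y-x^n\|^2:y\in C\},\\
x^{n+1}=\operatorname{argmin}\{\lambda_nf_2(y^n,y)+\frac12\|y-y^n\|^2:y\in C\}.
\end{cases}\tag{1}
$$

He also allows a positive definite matrix in the quadratic term, which a linear change of variables removes. His main theorem shows that the $\lambda_n$-weighted means of $\{x^n\}$ converge to a solution under the following hypotheses. (Its statement names $\{x^n\}$, but its proof concerns the means.)

- (H1) $f$ is pseudo-monotone and $S\ne\emptyset$.
- (H2) $f(\cdot,y)$ is concave.
- (H3) Each $f_i$ is $\tau$-Hölder continuous in both arguments.
- (H4) Each $f_i(x,\cdot)$ is convex.
- (H5) $\sum\lambda_n=\infty$ and $\sum\lambda_n^{2/(2-\tau)}<\infty$.

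This approach was developed in [2, 13]. Muu, Duc and Le [20] (see also [8]) treated monotone bifunctions without (H3), using bounded subgradients on the diagonal and normalized square-summable steps. These works keep (H4), as do the resolvent-based methods of [7, 19]. Differences of two bifunctions are studied in [3], again under structural assumptions on the components. In minimization, convexity of the components has been relaxed to weak convexity [11, 16], for which the auxiliary problems are still convex when $t$ is small.

Our main purpose is to remove (H4). We assume convexity of $f(x,\cdot)$ only, so the components may have concave kinks or be nowhere differentiable. We know of no earlier convergence theorem of this generality for a method that sees the data only through solutions of (AuP). The scheme has to change: we show that no method using (AuP) only with $p=v$, as (1) does, can solve all such problems.

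Our algorithm chooses the centre and the parameter $t$ at random. Besides removing (H4), Theorem 1 improves the result of [12] as follows.

- Either pseudo-monotonicity or concavity is enough by itself.
- Hölder continuity is required in the second argument only.
- The exponent $2/(2-\tau)$ in (H5) is replaced by an arbitrary finite exponent.
- The iterates themselves converge, and their limit is the solution nearest to $x^1$.

In exchange, convergence is almost sure, each iteration includes a projection onto $C$, and a ball in $C$ (relative to its affine hull) is used. We also take $\lambda_n\le1/8$, which affects only finitely many steps. As in [12], the auxiliary problems are solved exactly, which here means globally.

The new ingredient is Lemma 3. It shows that one solution of a nonconvex auxiliary problem gives an exactly unbiased estimate of the gradient of the smoothed component. The estimate is linear in the component after taking expectations, so the nonconvexities cancel in the sum.

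The lemma combines De Giorgi's formula for the Moreau envelope [1, Section 3.1], randomized smoothing on a shrunken set [9, 21], and the removal of bias by a random level of accuracy [23]. The methods of [9, 21] evaluate the function, whereas ours uses no function values or subgradients. The other devices are adapted from earlier work. Feeding an average of the iterates back into the iteration appears in [10, 18], and anchoring at the starting point goes back to Halpern [15]. We control the noise on time windows as in [5], and the last step of the proof is in the spirit of Maingé [17].

Section 2 collects the tools. Section 3 states the algorithm, proves its convergence, and gives a rate for the concave case on bounded sets.

## 2 Preliminaries

We denote by $P_D$ the projection onto a nonempty closed convex set $D$. It is nonexpansive. The closed ball with centre $c$ and radius $r$ is $B(c,r)$.

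**Definition 1** The bifunction $f$ is *pseudo-monotone* if, for all $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$. The *dual solution set* is
$$S_d=\{u\in C: f(x,u)\le0\ \ \forall x\in C\}.$$

**Definition 2** Let $\tau\in(0,1]$ and $Q>0$. A function $\phi:C\to\mathbb R$ is *$\tau$-Hölder continuous with constant $Q$* if $|\phi(y)-\phi(y')|\le Q\|y-y'\|^\tau$ for all $y,y'\in C$.

The next two results are standard. We include their short proofs.

**Proposition 1** *Let $f(x,\cdot)$ be convex and continuous for each $x$, and let $f(\cdot,y)$ be upper semicontinuous for each $y$.*

*(a) The set $S_d$ is closed and convex, and $S_d\subset S$.*

*(b) If $f$ is pseudo-monotone, or if $f(\cdot,y)$ is concave for each $y$, then $S=S_d$.*

*Proof* (a) The set $S_d$ is an intersection of closed convex sets. Let $u\in S_d$, $y\in C$ and $u_s=(1-s)u+sy$ with $0<s<1$. Then
$$0=f(u_s,u_s)\le(1-s)f(u_s,u)+sf(u_s,y)\le sf(u_s,y).$$
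Dividing by $s$ and letting $s\to0$ gives $f(u,y)\ge0$.

(b) The pseudo-monotone case is immediate. In the concave case let $u\in S$, $x\in C$ and $u_s=(1-s)u+sx$. Then
$$0=f(u_s,u_s)\ge(1-s)f(u,u_s)+sf(x,u_s)\ge sf(x,u_s),$$
and in the limit $f(x,u)\le0$. $\square$

Let $\phi:C\to\mathbb R$ be $\tau$-Hölder continuous with constant $Q$, not necessarily convex. For $t>0$ and $p\in\mathbb R^m$, its Moreau envelope is
$$e_t(p)=\min\Big\{\phi(y)+\frac1{2t}\|y-p\|^2:y\in C\Big\}.$$
The minimum is attained because the objective is continuous and coercive. Let $y_t(p)$ denote any minimizer.

**Lemma 1** *(a) For $p\in C$,*
$$\|y_t(p)-p\|\le(2Qt)^{\frac1{2-\tau}},\qquad 0\le\phi(p)-e_t(p)\le Q(2Qt)^{\frac\tau{2-\tau}}.$$

*(b) The function $e_t$ is locally Lipschitz, and $\nabla e_t(p)=(p-y_t(p))/t$ for almost every $p$.*

*(c) For $p\in C$ and $\mu>0$,*
$$\phi(p)=\int_0^\mu\Big[\frac{e_t(p)}\mu+\Big(1-\frac t\mu\Big)\frac{\|p-y_t(p)\|^2}{2t^2}\Big]dt. \tag{2}$$

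*Proof* Write $y=y_t(p)$.

(a) Comparing $y$ with the feasible point $p$ gives $\|y-p\|^2/(2t)\le\phi(p)-\phi(y)\le Q\|y-p\|^\tau$. Both estimates follow.

(b) The function $e_t-\|\cdot\|^2/(2t)$ is finite and is an infimum of affine functions. It is therefore concave, so $e_t$ is locally Lipschitz and almost everywhere differentiable. The smooth function $\phi(y)+\|y-\cdot\|^2/(2t)$ majorizes $e_t$ and equals it at $p$. Their gradients thus agree at $p$ whenever $e_t$ is differentiable there.

(c) Likewise, $e_t(p)$ is a concave function of $1/t$, so it is locally Lipschitz in $t>0$. The same touching argument gives $\partial_te_t(p)=-\|p-y_t(p)\|^2/(2t^2)$ for almost every $t$. Hence the integrand in (2) equals $-\partial_t[(1-t/\mu)e_t(p)]$ almost everywhere. It is integrable by (a), since $2/(2-\tau)>1$. Integrate over $[\varepsilon,\mu]$ and use $e_\varepsilon(p)\to\phi(p)$ as $\varepsilon\to0$. $\square$

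For $\|\xi\|<1$ put
$$\kappa(\xi)=\kappa_0\exp\Big(-\frac1{1-\|\xi\|^2}\Big),\qquad \psi(\xi)=\frac{2\xi}{(1-\|\xi\|^2)^2}.$$
Both functions are set to zero elsewhere, and $\kappa_0$ makes $\kappa$ a probability density. Then $\kappa$ is smooth and even, $\nabla\kappa=-\psi\kappa$, and $\int\|\psi\|^s\kappa\,d\xi<\infty$ for every $s\geq1$. All integrals in $\xi$ are over the unit ball. For locally Lipschitz $h:\mathbb R^m\to\mathbb R$ and $\rho>0$, integration by parts gives
$$\int\nabla h(v+\rho\xi)\,\kappa(\xi)\,d\xi=\frac1\rho\int h(v+\rho\xi)\,\psi(\xi)\kappa(\xi)\,d\xi. \tag{3}$$

For a random vector $X$ we write $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. The inequalities of Doob, Burkholder and Minkowski give the following estimate.

**Lemma 2** (See [14, Chapter 2]) *For each $s\ge2$ there is a constant $K_{s,m}$ such that all martingale differences $X_1,\dots,X_n\in L^s$ with values in $\mathbb R^m$ satisfy*
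$$\Big\|\max_{l\le n}\Big\|\sum_{k=1}^lX_k\Big\|\,\Big\|_{L^s}\le K_{s,m}\Big(\sum_{k=1}^n\|X_k\|_{L^s}^2\Big)^{1/2}.$$

## 3 The randomized ergodic-splitting algorithm and its convergence

We work under the following conditions.

**Assumption 1**

(a) $S=S_d\neq\emptyset$.

(b) $f(x,\cdot)$ is convex for each $x\in C$, and $f(\cdot,y)$ is upper semicontinuous for each $y\in C$.

(c) Each $f_i:C\times C\to\mathbb R$ is Borel measurable. There are $\tau\in(0,1]$ and $Q>0$ such that all the functions $f_i(x,\cdot)$ are $\tau$-Hölder continuous with constant $Q$.

Given (b), (c) and $S\ne\emptyset$, Proposition 1 shows that (a) follows from pseudo-monotonicity, and also from concavity in the first argument. In particular, (H1), (H3) and (H4) imply Assumption 1.

We first show why the centre must be allowed to differ from the base point.

**Proposition 2** *There are two problems on $C=[0,1]$, with $N=2$ and disjoint solution sets, which satisfy Assumption 1 and (H1)–(H3) and have the following property. For $i=1,2$, all $t>0$ and all $v=p\in C$, problem (AuP) has the same unique solution in both.*

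*Proof* For $a\in\{-1,1\}$ let
$$f_1(x,y)=-2(y-x)+a\min\{y-x,0\},\qquad f_2(x,y)=2(y-x)+a\max\{y-x,0\}.$$
The components are Lipschitz and $f(x,y)=a(y-x)$, so the stated hypotheses hold. The solution set is $\{0\}$ for $a=1$ and $\{1\}$ for $a=-1$.

Since $f_1(v,y)>0$ for $y<v$, the first auxiliary problem has the unique solution $\min\{v+2t,1\}$. Since $f_2(v,y)>0$ for $y>v$, the second has the unique solution $\max\{v-2t,0\}$. Neither depends on $a$. $\square$

A method, deterministic or random, which sees only these solutions behaves identically on the two problems. It therefore fails on at least one of them. This applies to (1) with any step sizes.

We may assume that $C$ is not a single point. Working in its affine hull, we may then assume that it has nonempty interior. Fix a ball $B(c,r)\subset C$ with $r>0$.

**Algorithm 1** Choose sequences $\lambda_n\in(0,\frac18]$, $\delta_n\in(0,\frac12]$, $\mu_n>0$ and $\alpha_n\in[0,1]$.

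**Step 0.** Take $x^1\in C$. Put $w^1=x^1$ and $n=1$.

**Step 1.** Draw $\xi^n$ with density $\kappa$ and $\theta_n$ uniform on $(0,1)$, independently of each other and of the past. Put
$$v^n=(1-\delta_n)x^n+\delta_nc,\qquad p^n=v^n+r\delta_n\xi^n,\qquad t_n=\mu_n\exp(1-1/\theta_n).$$

**Step 2.** For $i=1,\dots,N$ find
$$y_i^n\in\operatorname{argmin}\Big\{t_nf_i(v^n,y)+\tfrac12\|y-p^n\|^2:y\in C\Big\},$$
and form
$$g^n=\frac1{\theta_n^2}\sum_{i=1}^N\Big[\frac{p^n-y_i^n}{\mu_n}+\Big(\frac1{t_n}-\frac1{\mu_n}\Big)\frac{\|p^n-y_i^n\|^2}{2r\delta_n}\,\psi(\xi^n)\Big]. \tag{4}$$

**Step 3.** Compute
$$
\begin{aligned}
x^{n+1}&=P_C\big((1-\lambda_n)x^n+\lambda_nw^n-\lambda_ng^n\big),\\
w^{n+1}&=(1-\lambda_n-\lambda_n\alpha_n)w^n+\lambda_nx^n+\lambda_n\alpha_nx^1,\\
z^n&=\frac{\sum_{k=1}^n\lambda_kv^k}{\sum_{k=1}^n\lambda_k}.
\end{aligned}
$$
Increase $n$ by one and return to Step 1.

The points $x^n,w^n,v^n,z^n$ lie in $C$, and so does $p^n=(1-\delta_n)x^n+\delta_n(c+r\xi^n)$. The point $w^n$ is a weighted mean of the earlier iterates. In (4), the first term is the usual splitting displacement. The second corrects for the difference between a component and its envelope.

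The minimizers are chosen as Borel functions of $(v^n,p^n,t_n)$. This is possible because the objective is Borel in these parameters and continuous and coercive in $y$ [24, Theorem 14.37]. Let $\mathcal F_n$ be the $\sigma$-field generated by the draws made before iteration $n$.

**Lemma 3** *Let Assumption 1(b),(c) hold. There is $L>0$, depending only on $N,Q,\tau,r$, such that the following hold for all $n$.*

*(a)* $\displaystyle\|g^n\|\le L\Big(\mu_n^{\frac{\tau-1}{2-\tau}}+\mu_n^{\frac\tau{2-\tau}}\delta_n^{-1}\|\psi(\xi^n)\|\Big)$.

*(b) The conditional expectation $\mathbb E[g^n\mid\mathcal F_n]$ equals*
$$\bar g^n:=\frac1{r\delta_n}\int f(v^n,v^n+r\delta_n\xi)\,\psi(\xi)\kappa(\xi)\,d\xi.$$

*(c) $\langle\bar g^n,u-x^n\rangle\le f(v^n,u)+L\delta_n(1+\|x^n-c\|)$ for all $u\in C$.*

*Proof* We omit the index $n$ and put $\rho=r\delta$.

(a) We have $0<t<\mu$. By Lemma 1(a),
$$\frac{\|p-y_i\|}\mu\le(2Q)^{\frac1{2-\tau}}\mu^{\frac{\tau-1}{2-\tau}}\Big(\frac t\mu\Big)^{\frac1{2-\tau}},\qquad
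\frac{\|p-y_i\|^2}t\le(2Q)^{\frac2{2-\tau}}\mu^{\frac\tau{2-\tau}}\Big(\frac t\mu\Big)^{\frac\tau{2-\tau}}.$$
For each $b>0$, the function $\theta^{-2}(t/\mu)^b=\theta^{-2}\exp(b-b/\theta)$ is bounded on $(0,1)$. This proves (a).

(b) Condition on $\mathcal F_n$, so that $v$ is fixed. Let $G_i$ be the contribution of the $i$-th component to (4), and apply Lemma 1 to $\phi=f_i(v,\cdot)$. The map $\theta\mapsto t$ is a bijection from $(0,1)$ to $(0,\mu)$ with $\theta^{-2}d\theta=dt/t$. Hence, with $p=v+\rho\xi$,
$$\mathbb E[G_i\mid\mathcal F_n]=\int_0^\mu\!\!\int\Big[\frac{p-y_t(p)}{\mu t}+\Big(1-\frac t\mu\Big)\frac{\|p-y_t(p)\|^2}{2t^2}\,\frac{\psi(\xi)}\rho\Big]\kappa(\xi)\,d\xi\,dt.$$
For fixed $t$, Lemma 1(b) and (3) allow us to replace the first term in the bracket by $e_t(p)\psi(\xi)/(\mu\rho)$. The resulting integrand is absolutely integrable by Lemma 1(a). Integrating first in $t$ and using (2), we obtain
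$$\mathbb E[G_i\mid\mathcal F_n]=\frac1\rho\int f_i(v,v+\rho\xi)\,\psi(\xi)\kappa(\xi)\,d\xi.$$
Summation over $i$ gives (b).

(c) For $y\in\mathbb R^m$ define
$$\Phi(y)=\int f\big(v,P_C(y+\rho\xi)\big)\kappa(\xi)\,d\xi.$$
This is the convolution of a continuous function with a smooth compactly supported kernel. So $\Phi$ is smooth, and differentiating the kernel gives $\nabla\Phi(v)=\bar g$.

If $y$ belongs to the convex set $C'=(1-\delta)C+\delta c$, then $B(y,\rho)\subset C$ and the projection can be omitted. Since the sum $f(v,\cdot)$ is convex, $\Phi$ is convex on $C'$. Both $v$ and $u'=(1-\delta)u+\delta c$ lie in $C'$, whence
$$(1-\delta)\langle\bar g,u-x\rangle=\langle\bar g,u'-v\rangle\le\Phi(u')-\Phi(v).$$
Jensen's inequality gives $\Phi(v)\ge f(v,v)=0$. Also $u'+\rho\xi=(1-\delta)u+\delta(c+r\xi)$ and $\|c+r\xi-v\|\le r+\|x-c\|$. Convexity and Hölder continuity therefore give
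$$\Phi(u')\le(1-\delta)f(v,u)+\delta NQ\,(r+\|x-c\|)^\tau.$$
Divide by $1-\delta\ge\frac12$ and use $s^\tau\le1+s$ for $s\geq 0$. $\square$

For $u\in C$ we introduce the notation
$$
\begin{aligned}
d_n&=\|x^n-w^n\|,\qquad \Delta^n=g^n-\bar g^n,\qquad V_n(u)=\|x^n-u\|^2+\|w^n-u\|^2,\\
A_n(u)&=\|x^1-u\|^2-\|w^n-u\|^2-(1-2\lambda_n)\|w^n-x^1\|^2,\\
E_n(u)&=2L\lambda_n\delta_n(1+\|x^n-c\|)+2\lambda_n^2\|g^n\|^2+2\lambda_n\langle\Delta^n,u-x^n\rangle.
\end{aligned}
$$

**Lemma 4** *Under Assumption 1(b),(c), for all $n$ and all $u\in C$,*
$$V_{n+1}(u)\le V_n(u)-\lambda_nd_n^2+\lambda_n\alpha_nA_n(u)+2\lambda_nf(v^n,u)+E_n(u). \tag{5}$$

*Proof* We again omit the index $n$. For convex weights $\omega_k$ we have the identity
$$\Big\|\sum_k\omega_kb_k\Big\|^2=\sum_k\omega_k\|b_k\|^2-\sum_{k<l}\omega_k\omega_l\|b_k-b_l\|^2.$$
Since $1-\lambda-\lambda\alpha\ge1-2\lambda$, it yields
$$\|w^{n+1}-u\|^2\le(1-\lambda)\|w-u\|^2+\lambda\|x-u\|^2-\lambda(1-2\lambda)d^2+\lambda\alpha A(u).$$
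For $b=(1-\lambda)x+\lambda w$ it yields
$$\|b-u\|^2=(1-\lambda)\|x-u\|^2+\lambda\|w-u\|^2-\lambda(1-\lambda)d^2.$$
As $P_C$ is nonexpansive,
$$
\begin{aligned}
\|x^{n+1}-u\|^2&\le\|b-u\|^2+2\lambda\langle g,u-x\rangle+2\lambda^2\langle g,x-w\rangle+\lambda^2\|g\|^2\\
&\le\|b-u\|^2+2\lambda\langle g,u-x\rangle+\lambda^2d^2+2\lambda^2\|g\|^2.
\end{aligned}
$$
Combine these three relations. The coefficient of $d^2$ is $-2\lambda+4\lambda^2\le-\lambda$. Writing $g=\bar g+\Delta$ and applying Lemma 3(c) gives (5). $\square$

We now fix the parameters in terms of a non-summable sequence $\{\lambda_n\}\subset(0,\frac18]$. Put $n_1=1$. Let $n_{j+1}$ be the first index for which the block $I_j=\{n:n_j\le n<n_{j+1}\}$ satisfies $\sum_{n\in I_j}\lambda_n\ge1$. This sum is then at most $2$. Put
$$\ell_j=\max_{n\in I_j}\lambda_n,\qquad\gamma_j=\max\{\ell_j^{1/7},\,1/j\},$$
and choose
$$\delta_n=\lambda_n^{1/3},\qquad\mu_n=1,\qquad\alpha_n=\gamma_j\quad(n\in I_j). \tag{6}$$

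**Theorem 1** *Let Assumption 1 hold. Let $\{\lambda_n\}\subset(0,\frac18]$ satisfy*
$$\sum_{n=1}^\infty\lambda_n=\infty,\qquad\sum_{n=1}^\infty\lambda_n^q<\infty\ \text{ for some } q\in(1,\infty).$$
*Then the sequences $\{x^n\}$, $\{w^n\}$ and $\{z^n\}$ generated by Algorithm 1 with the parameters (6) converge almost surely to $P_S(x^1)$.*

*Proof* By Proposition 1, the point $x^*=P_S(x^1)$ is well defined. Write
$$D=\|x^1-x^*\|^2,\qquad V_n=V_n(x^*),\qquad a_j=V_{n_j}.$$
Note that $\gamma_j\to0$ and $\sum\gamma_j=\infty$. We proceed in four steps.

**Step 1.** *Almost surely, the error accumulated on $I_j$ is small compared with $\gamma_j$.*

For $n\in I_j$ let $h^n=(x^*-x^n)/(1+a_j)$ if this vector has norm at most $1$, and let $h^n=0$ otherwise. Then $h^n$ is $\mathcal F_n$-measurable. Define
$$R_j=\sum_{n\in I_j}\big(\lambda_n\delta_n+\lambda_n^2\|g^n\|^2\big)+\max_{l\in I_j}\Big\|\sum_{n=n_j}^l\lambda_n\Delta^n\Big\|+\max_{l\in I_j}\Big|\sum_{n=n_j}^l\lambda_n\langle\Delta^n,h^n\rangle\Big|.$$

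Put $s=42q$. By Lemma 3(a) and (6), the norms $\|g^n\|_{L^{2s}}$ and $\|\Delta^n\|_{L^s}$ are $O(\lambda_n^{-1/3})$. Moreover, $\sum_{n\in I_j}\lambda_n^{4/3}\le2\ell_j^{1/3}$. Apply Minkowski's inequality to the first term of $R_j$ and Lemma 2 to the other two. This gives $\|R_j\|_{L^s}\le K\ell_j^{1/6}$, with $K$ independent of $j$. Consequently,
$$\mathbb E\sum_j\Big(\frac{R_j}{\gamma_j}\Big)^s\le K^s\sum_j\ell_j^{s/42}\le K^s\sum_n\lambda_n^q<\infty.$$
Thus $R_j/\gamma_j\to0$ almost surely. For the rest of the proof we fix an outcome with this property.

Let $n_j\le k\le l\le n_{j+1}$, and suppose that $\|x^n-x^*\|\le1+a_j$ for $k\le n<l$. For these $n$ we have $u-x^n=(u-x^*)+(1+a_j)h^n$. Hence
$$\sum_{n=k}^{l-1}E_n(u)\le K_0\big(1+a_j+\|u-x^*\|\big)R_j\qquad\forall u\in C, \tag{7}$$
where $K_0$ depends only on $L$ and $\|x^*-c\|$.

**Step 2.** *The sequences $\{x^n\}$ and $\{w^n\}$ are bounded.*

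We have $f(v^n,x^*)\le0$, $A_n(x^*)\le D-\|w^n-x^*\|^2$ and $V_n\le3(d_n^2+\|w^n-x^*\|^2)$. Since $\gamma_j\le1$, inequality (5) gives
$$V_{n+1}\le V_n+\lambda_n\gamma_j\big(D-\tfrac13V_n\big)+E_n(x^*)\qquad(n\in I_j). \tag{8}$$

Put $\beta_j=2\gamma_jD+K_0(1+a_j)R_j$. For all large $j$ we have $\beta_j\le1+a_j$. For such $j$ we claim that
$$V_l\le1+2a_j\qquad(n_j\le l\le n_{j+1}).$$
This is clear for $l=n_j$. If it holds for the indices from $n_j$ to $l-1$, then $\|x^n-x^*\|\le\sqrt{1+2a_j}\le1+a_j$ for those indices. So (7) applies, and (8) gives $V_l\le a_j+\beta_j\le1+2a_j$. The claim follows by induction.

Thus (7) is valid throughout every sufficiently late block. Summing (8), we obtain
$$V_l\le V_k+\beta_j\qquad(n_j\le k\le l\le n_{j+1}) \tag{9}$$
and
$$a_{j+1}\le a_j-\frac{\gamma_j}3\min_{n\in I_j}V_n+\beta_j.$$
By (9), the minimum is at least $a_{j+1}-\beta_j$. For large $j$ we also have $2K_0R_j\le\gamma_j/6$. Therefore
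$$\Big(1+\frac{\gamma_j}3\Big)a_{j+1}\le a_j+2\beta_j\le\Big(1+\frac{\gamma_j}6\Big)a_j+\gamma_j(4D+1).$$
It follows that $a_{j+1}\le\max\{a_j,\,6(4D+1)\}$. Hence $\{a_j\}$ and $\{V_n\}$ are bounded.

In particular $\beta_j\to0$, and for each fixed $u$ the right-hand side of (7) is $o(\gamma_j)$.

**Step 3.** *If $J$ is an infinite set of indices with $\liminf_{j\in J}(a_{j+1}-a_j)/\gamma_j\ge0$, then $\liminf_{j\in J}a_{j+1}=0$.*

All limits in this step are taken along $J$. Summing (5) over $I_j$ with $u=x^*$ gives
$$\limsup_j\Big[\frac1{\gamma_j}\sum_{n\in I_j}\lambda_nd_n^2-\sum_{n\in I_j}\lambda_nA_n(x^*)\Big]\le0. \tag{10}$$
Since $A_n(x^*)\le D$ and $\gamma_j\to0$, we get $\sum_{n\in I_j}\lambda_nd_n^2\to0$. By the Cauchy–Schwarz inequality,
$$\eta_j:=\sum_{n\in I_j}\lambda_nd_n\to0.$$

Replacing $J$ by an infinite subset, we may assume that $w^{n_j}\to\bar x\in C$. For $n\in I_j$,
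$$\|w^{n+1}-w^n\|\le\lambda_nd_n+\lambda_n\gamma_j\|x^1-w^n\|,\qquad\|v^n-w^n\|\le\delta_n\|x^n-c\|+d_n.$$
It follows that
$$\max_{n\in I_j}\|w^n-\bar x\|\to0,\qquad\sum_{n\in I_j}\lambda_n\|v^n-\bar x\|\to0. \tag{11}$$

We show that $\bar x\in S$. For $n\in I_j$ let $\sigma_n=\sum_{n_j\le k<n}\lambda_k$. Because $\lambda_n\le\frac18$, the steps sum to at least $\frac14$ on each of the sets
$$\{n\in I_j:\sigma_n<\tfrac14\},\qquad\{n\in I_j:\sigma_n\ge\tfrac12\}.$$
Let $k_j$ minimize $d_n$ on the first set and $l_j$ on the second. Then
$$d_{k_j}\le4\eta_j,\qquad d_{l_j}\le4\eta_j,\qquad\frac14\le\sum_{n=k_j}^{l_j-1}\lambda_n\le2.$$

Fix $u\in C$. By (11), both $V_{k_j}(u)$ and $V_{l_j}(u)$ tend to $2\|\bar x-u\|^2$. Sum (5) from $k_j$ to $l_j-1$, and use (7) together with $A_n(u)\le\|x^1-u\|^2$. We obtain
$$\liminf_j\sum_{n=k_j}^{l_j-1}\lambda_nf(v^n,u)\ge0. \tag{12}$$
The function $f(\cdot,u)$ is upper semicontinuous at $\bar x$, and the numbers $f(v^n,u)\le NQ\|u-v^n\|^\tau$ are bounded above. So for each $\varepsilon>0$ there is $M\geq0$ such that
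$$f(v^n,u)\le f(\bar x,u)+\varepsilon+M\|v^n-\bar x\|\qquad\forall n.$$
With (11) and (12), this gives $f(\bar x,u)+\varepsilon\ge0$. As $\varepsilon$ and $u$ are arbitrary, $\bar x\in S$.

By (11), $A_n(x^*)$ converges, uniformly for $n\in I_j$, to
$$\bar A=D-\|\bar x-x^*\|^2-\|\bar x-x^1\|^2.$$
Inequality (10) forces $\bar A\ge0$. On the other hand, $\bar x\in S$ implies $\|\bar x-x^1\|^2\ge D$. Hence $\bar x=x^*$, and (9) gives $a_{j+1}\le V_{l_j}+\beta_j\to0$.

**Step 4.** *The sequences converge to $x^*$.*

Fix $\varepsilon>0$. There is $\nu>0$ such that, for every large $j$,
$$a_{j+1}\le\varepsilon\qquad\text{or}\qquad a_{j+1}\le a_j-\nu\gamma_j. \tag{13}$$
Otherwise there would be indices $j_1<j_2<\cdots$ with $a_{j_k+1}>\varepsilon$ and $(a_{j_k+1}-a_{j_k})/\gamma_{j_k}>-1/k$, contrary to Step 3.

Since $\sum\gamma_j=\infty$ and $a_j\geq0$, the first alternative in (13) occurs infinitely often. Once $a_j\le\varepsilon$ for a large $j$, either alternative gives $a_{j+1}\le\varepsilon$. Thus $a_j\to0$, and (9) yields $V_n\to0$.

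So $x^n\to x^*$ and $w^n\to x^*$. Since $\delta_n\to0$, also $v^n\to x^*$. Finally, $\sum\lambda_n=\infty$ implies $z^n\to x^*$. $\square$

**Remark 1** The parameters (6) involve none of $\tau$, $Q$ and $q$. The steps $\lambda_n=\frac18n^{-a}$ are admissible for every $a\in(0,1]$, whereas (H5) requires $a>1-\tau/2$.

**Remark 2** The affine hull of $C$ and a ball in $C$ can be found with $2m$ projections. Start with an empty list of vectors, and repeat the following $m$ times. Choose a unit vector $e$ orthogonal to the list and compute $P_C(x^1\pm e)$. If both points equal $x^1$, then $e$ is orthogonal to $C-x^1$, and we append $e$. Otherwise one of them, say $y$, satisfies $\langle e,y-x^1\rangle\ne0$, and we append $y-x^1$. The final list is a basis of $\mathbb R^m$. Hence $x^1$ and the points $y$ span a simplex in $C$ of the same dimension as $C$, and we may use its inscribed ball.

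Proposition 1 and Theorem 1 give the following extension of the class of problems treated in [12].

**Corollary 1** *Let $f_1,\dots,f_N$ be $\tau$-Hölder continuous on $C\times C$, let $f(x,\cdot)$ be convex for each $x$, and let $S\ne\emptyset$. Suppose that $f$ is pseudo-monotone or that $f(\cdot,y)$ is concave for each $y$. Then, with the parameters of Theorem 1, both $\{x^n\}$ and $\{z^n\}$ converge almost surely to $P_S(x^1)$.*

When $\tau$ is known and $f$ is concave in its first argument, a different choice of parameters gives a rate. Put $\operatorname{Gap}(z)=\sup_{u\in C}(-f(z,u))$. This function is nonnegative and vanishes exactly on $S$.

**Corollary 2** *Let Assumption 1 hold, let $C$ be bounded, and let $f(\cdot,y)$ be concave for each $y$. Run $n$ iterations of Algorithm 1 with the constant parameters*
$$\delta=\tfrac12n^{-\frac1{4-2\tau}},\qquad\mu=\delta^{2-\tau},\qquad\lambda=\tfrac14\delta^{3-2\tau},\qquad\alpha=0.$$
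*Then $\mathbb E\operatorname{Gap}(z^n)\le Kn^{-\frac1{4-2\tau}}$, where $K$ depends only on $m,N,Q,\tau,r$ and $\operatorname{diam}C$.*

*Proof* Summing (5) and using concavity gives, for all $u\in C$,
$$-2n\lambda f(z^n,u)\le V_1(u)+\sum_{k=1}^nE_k(u). \tag{14}$$
By Lemma 3(a), $\mathbb E\|g^k\|^2=O(\delta^{2\tau-2})$. The parameters satisfy $\frac1{64}\le n\lambda\delta\le1$ and $n\lambda^2\delta^{2\tau-2}\le1$. So the first two terms of $E_k(u)$ contribute $O(1)$ to the expectation of the sum.

In the third term, write $u-x^k=(u-c)+(c-x^k)$. The variables $\langle\Delta^k,c-x^k\rangle$ have mean zero, and
$$\mathbb E\sup_{u\in C}\Big\langle\sum_{k=1}^n\lambda\Delta^k,u-c\Big\rangle\le\operatorname{diam}C\,\Big(\sum_{k=1}^n\lambda^2\,\mathbb E\|g^k\|^2\Big)^{1/2}=O(1).$$
Taking the supremum over $u$ and then the expectation in (14), we get $\mathbb E\operatorname{Gap}(z^n)=O(1/(n\lambda))=O(\delta)$. $\square$

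**Remark 3** For convex components, Lemma 3 of [12] with an optimized constant step gives the bound $O(n^{-\tau/2})$ for the gap of the means of (1). Since
$$\frac1{4-2\tau}-\frac\tau2=\frac{(1-\tau)^2}{4-2\tau},$$
the exponent in Corollary 2 is larger for every $\tau<1$. It always exceeds $1/4$. Our bound holds in expectation, however, and its constant depends on $m$ and $r$. We do not claim that it is optimal.

## 4 Conclusion

A finite-dimensional equilibrium problem can be solved through the auxiliary problems of its components even when those components are not convex. Under Assumption 1, convexity and pseudo-monotonicity concern only the sum, while the components need only be measurable and Hölder continuous in the second argument. One randomized auxiliary problem per component and iteration gives almost sure convergence to the nearest solution, for all step sizes in $(0,\frac18]$ that lie in $\ell^q\setminus\ell^1$ for some finite $q$.

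The method needs global solutions of the auxiliary problems. These reduce to one-dimensional problems for separable components on a box, but they can be hard in general. Inexact solutions, and components that are merely continuous, are not covered here.
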